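# On the Role of Transition Noise in Kernelized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the regret of an episodic kernelized Markov decision process depends on the number $q$ of state coordinates in which the transition noise has a bounded density. With $m$ state coordinates and Matérn smoothness $\nu$ in the state, we give an algorithm with regret $\tilde O(T^{\rho})$, where

$$\rho=\max\Big\{\frac{2\nu+3m}{4\nu+4m},\ \frac{2\nu+2m}{4\nu+2m+q}\Big\}.$$

For every $q\ge1$ this is polynomially below the information gain rate $\sqrt{T\gamma_T}$. We prove a matching lower bound when the other coordinates have discrete or no noise, the actions can steer them, and $\nu+q/2\ge1$.

## I. INTRODUCTION

An agent that learns to control an unknown system pays for its exploration in lost reward, or *regret*. When the states form a continuum, low regret requires generalization from one state to another. The kernelized Markov decision process (MDP) of Chowdhury and Gopalan [1] makes this possible by placing the mean reward and the mean next state in a reproducing kernel Hilbert space (RKHS). Their algorithms have regret $\tilde O(\gamma_T\sqrt T)$ after $T$ steps, where $\gamma_T$ is the maximum information gain of the kernel.

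The transition noise in [1] has independent coordinates and a known covariance, but the regret bounds see only its sub-Gaussian constant. They do not distinguish a coordinate perturbed by uniform noise from one perturbed by a random sign. To the agent these are quite different. In the second coordinate it can hit an arbitrarily narrow target with constant probability, and in the first it cannot. A narrow feature that no policy can hit need not be learned.

We therefore ask: *how much regret does each diffuse noise coordinate save, and how many are needed to get the full benefit?*

The answer is the exponent $\rho$ above, which has a phase transition. At $q=0$ it equals the exponent of $\sqrt{T\gamma_T}$. It decreases with $q$ until

$$q_\star=\frac{2m^2}{2\nu+3m},$$

and is constant from there on. In particular, noise in two thirds of the coordinates always gives the same exponent as noise in all of them.

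Below $q_\star$, the rate is set by a testing problem. The agent can choose a thin slab of the state space, but the noise decides where in the slab it lands. If the model on a slab has $N$ parameters, learning them to accuracy $\varepsilon$ takes about $N/\varepsilon^2$ visits. Checking whether anything is left to learn takes only about $\sqrt N/\varepsilon^2$. Our algorithm uses this gap by measuring its own error in each slab on held-out transitions, and scaling its exploration bonus accordingly.

## II. RELATED WORK

The closest work is [1] and its exact-kernel predecessor [2], which build on the Lipschitz future value condition of [3]. For RKHS dynamics with additive noise, [4], [5] give further frequentist bounds in terms of information gain, and [6] proves Bayes regret $\tilde O(H\sqrt{\gamma_TT})$ under a Gaussian process prior. The rate $\sqrt{T\gamma_T}$ is unimprovable, up to logarithms, for Matérn bandits [7]. A different model puts the smoothness condition on the transition kernel instead of its mean. There, [8] reports the bandit rate and [9] studies minimax regret over Sobolev balls. Local polynomial models for MDPs appear in [10]. The first term of $\rho$ is the rate that [11] yields for finite-action contextual bandits, and [12] shows that bounded occupancy densities help online exploration. To our knowledge, the dependence on $q$ has not been determined before.

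We borrow several tools. Centering a confidence set on online forecasts is an idea of [13]. That squared error in $N$ dimensions can be estimated to within $\sqrt N$, and no better, underlies adaptive confidence balls [14], [15] and nonparametric testing [16]. We control the reuse of held-out data by a description length argument, as in [17]. The forecaster is that of [18], whose rate on Sobolev spaces is known [19].

## III. PROBLEM STATEMENT

The state space is $\mathbb R^m$ and the action space $\mathcal A\subset\mathbb R^n$ is compact. There are $\tau$ episodes of $H$ periods, and $T=\tau H$. Write $z=(s,a)$. The unknown mean reward and mean transition form a function $f_\star=(\overline R_\star,\overline P_\star)$ with values in $\mathbb R^{m+1}$.

Before episode $l$ the agent chooses a policy $\pi_l$. In period $h$ it plays $a_{l,h}=\pi_l(s_{l,h},h)$ and observes

$$(r_{l,h},s_{l,h+1})=f_\star(z_{l,h})+\xi_{l,h},$$

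where the $\xi_{l,h}$ are independent copies of a vector $\xi=(\xi_R,\xi_P)$. The initial state $s_{l,1}$ is a fixed unknown point $x_l$ plus a fresh copy of $\xi_P$.

Let $V^\pi_h$ be the value function of $\pi$ from period $h$, and let $V^\star_h,Q^\star_h$ be the optimal value functions. The regret is

$$\mathcal R(T)=\sum_{l=1}^\tau\big[V^\star_1(s_{l,1})-V^{\pi_l}_1(s_{l,1})\big].$$

The agent knows $\tau$, $H$, the kernel, the noise law and the constants of the next section. Thus our setting differs from [1] in that the noise is i.i.d. with a known law and also perturbs the initial state. We do not need a bounded state space.

Constants $C$ may depend on $m$, the Matérn kernel, the norm bound and the noise law, but not on $\tau$, $H$ or $L$. The notation $\tilde O$ also hides powers of $\ln\tau$. We assume that $\tau$ exceeds a suitable constant, since the upper bound is otherwise trivial.

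## IV. ASSUMPTIONS

### A. Smoothness of Value Function

For each $h$, the function $U^\star_h(x)=\mathbb E\,V^\star_{h+1}(x+\xi_P)$ is $L$-Lipschitz on $\mathbb R^m$. This is the condition of [1], [3], restricted to translates of the noise law.

### B. Smoothness of Mean Reward and Transition Functions

The coordinates of $f_\star$ belong to the RKHS of

$$k(z,z')=k_\nu(s,s')\,k_A(a,a'),$$

and their squared norms sum to at most $B^2$. Here $k_\nu$ is a Matérn kernel of smoothness $\nu>0$ with $k_\nu(s,s)=1$.

The action kernel is $k_A(a,a')=\sum_i\psi_i(a)\psi_i(a')$, with continuous $\psi_i$ and $k_A(a,a)\le1$. For some $p$ bounded by a power of $\ln\tau$, we require

$$\sup_a\sum_{i>p}\psi_i(a)^2\le\tau^{-2}.$$

This covers finite action sets, control-affine systems and polynomial kernels. By Taylor expansion it also covers the Squared Exponential kernel, with $p=O((\ln\tau)^n)$.

Note that $\|f_\star(z)\|\le B$ for all $z$. We assume $\|x_l\|\le B$ as well.

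### C. Noise Variables

The coordinates of $\xi$ are independent, centered and sub-Gaussian. Put $\sigma_\xi^2=\mathbb E\|\xi\|^2$. The first $q$ coordinates of $\xi_P$ have a joint density bounded by $\kappa$, with $\kappa=1$ if $q=0$. The other $m-q$ coordinates may be discrete or zero. Accordingly we write $s=(u,v)\in\mathbb R^q\times\mathbb R^{m-q}$.

## V. ALGORITHM

### A. Kernel Approximation

Set

$$\varepsilon=\tau^{\rho-1},\qquad w=\varepsilon^{1/(\nu+q/2)},\qquad N=w^{-q},\qquad \lambda=\tau^{m/(2\nu+2m)}.$$

The two terms in the definition of $\rho$ give, respectively,

$$\lambda\le\tau\varepsilon^2,\qquad w^{-(m-q/2)}\le\tau\varepsilon^2. \tag{1}$$

Partition $\mathbb R^m$ into cubes of side $w$, called *cells*. A *slab* is the union of all cells with the same projection on the $v$ coordinates. By Assumption C, every cell $c$ of a slab $F$ satisfies

$$\mathbb P(x+\xi_P\in c)\le\frac{\kappa}{N}\,\mathbb P(x+\xi_P\in F)\qquad\text{for all }x. \tag{2}$$

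For a state $s$ in the cell with corner $s_c$, form the vector of monomials in $(s-s_c)/w$ of degree less than $\lceil\nu+m/2\rceil$. Let $\phi(z)\in\mathbb R^d$ be its tensor product with $(\psi_i(a))_{i\le p}$, scaled by a constant so that $\|\phi(z)\|\le1$. Then $d=O(p)$.

### B. The Audited-UCRL Algorithm

The algorithm keeps one transition $(z_l,y_l)$ from each episode, where $y_l$ consists of the reward and the next state. A fair coin assigns it to a *training set* or an *audit set*.

*Forecasts.* For each output coordinate $i$, let $g_i$ minimize

$$\sum_{t<l,\ t\text{ training}}\big(y_{t,i}-g(z_t)\big)^2+g(z_l)^2+\lambda\|g\|_k^2 .$$

The forecast $\hat y_l$ is the projection of $(g_i(z_l))_i$ on the ball of radius $B$.

*Model.* Write $t\in c$ for the audit samples whose state lies in the cell $c$, and let $n_c$ be their number. For $z=(s,a)$ with $s\in c$, define

$$G_c=\tau^{-1}I+\sum_{t\in c}\phi(z_t)\phi(z_t)^{\top},\qquad \tilde\sigma^2(z)=\phi(z)^{\top}G_c^{-1}\phi(z),$$

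$$\mu(z)=(\mu_R(z),\mu_P(z))=\sum_{t\in c}\hat y_t\,\phi(z_t)^{\top}G_c^{-1}\phi(z).$$

The model is fitted to the forecasts. The audit observations $y_t$ are used only in the radii, which we define next.

*Radii.* Let $A_F$ be the matrix indexed by the audit samples in the slab $F$ whose $(t,t')$ entry is $\phi(z_t)^{\top}G_c^{-1}\phi(z_{t'})$ if both samples lie in the same cell $c$, and zero otherwise. Then $0\preceq A_F\preceq I$, and the rank of $A_F$ is at most $d$ times the number of occupied cells of $F$. For a sequence of vectors $e_t$, put

$$[e]_F=\sum_{t,t'}(A_F)_{tt'}\langle e_t,e_{t'}\rangle .$$

The audit statistic of the slab is

$$Z_F=[y-\hat y]_F-\sigma_\xi^2\operatorname{tr}A_F .$$

The radius $\Gamma_F$ starts at $\Gamma_0=\sqrt{dN}\,(\ln\tau)^{m+3}$. After each episode it is doubled for as long as $\Gamma_F<\min\{Z_F,\tau^2\}$.

*Planning.* For $s\in c\subset F$, the bonus is

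$$b(z)=\Big(\frac{\Gamma_F}{N\varepsilon}+\varepsilon(n_c+1)\Big)\tilde\sigma^2(z). \tag{3}$$

Starting from $V_{H+1}=0$, compute

$$\begin{aligned}
U_h(x)&=\inf_{x'}\big\{\mathbb E\,V_{h+1}(x'+\xi_P)+L\|x-x'\|\big\},\\
Q_h(z)&=\mu_R(z)+U_h(\mu_P(z))+(1+L)\,b(z),
\end{aligned}\tag{4}$$

and let $V_h(s)$ be $\max_aQ_h(s,a)$ clipped to $[-(H+1-h)B,\,(H+1-h)B]$.

> **Algorithm 1: Audited-UCRL**
>
> For episode $l=1,\dots,\tau$:
> 1. Compute (4) and choose $\pi_l(s,h)\in\arg\max_aQ_h(s,a)$.
> 2. Draw a uniform period $h_l\in\{1,\dots,H\}$ and a fair coin.
> 3. Execute $\pi_l$. Keep only the transition $(z_l,y_l)$ of period $h_l$, and compute $\hat y_l$.
> 4. On heads, add it to the training set. On tails, add it to the audit set and update the radius of its slab.

## VI. ANALYSIS OF AUDITED-UCRL

### A. Regret Bound of Audited-UCRL

**Lemma 1.** *For any cell width $w\le1$ there are linear maps $f\mapsto\theta_c(f)\in\mathbb R^d$ on the RKHS of $k$, and numbers $\eta_c(f)$, such that $\|\theta_c(f)\|\le C\|f\|_k$ and*

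$$|f(z)-\theta_c(f)^{\top}\phi(z)|\le\eta_c(f)+\frac{\|f\|_k}{\tau}\quad(s\in c),\qquad \sum_c\eta_c(f)^2\le Cw^{2\nu}\|f\|_k^2 .$$

*Proof.* Write $f(s,a)=\sum_i\psi_i(a)f_i(s)$ with $\sum_i\|f_i\|_{k_\nu}^2=\|f\|_k^2$. This minimum-norm representation is linear in $f$. By Cauchy–Schwarz, the terms with $i>p$ contribute at most $\|f\|_k/\tau$.

The RKHS of $k_\nu$ is the Sobolev space $W_2^{\nu+m/2}(\mathbb R^m)$, with an equivalent norm [20]. Let $\Pi_c$ be the $L^2(c)$ projection on polynomials of degree less than $\lceil\nu+m/2\rceil$. The Bramble–Hilbert lemma, valid also for fractional orders [21], together with Sobolev embedding and scaling gives

$$\sup_c|f_i-\Pi_cf_i|\le Cw^{\nu}\,|f_i|_{W_2^{\nu+m/2}(c)} .$$

The squared seminorms over disjoint cells sum to at most the squared seminorm over $\mathbb R^m$. Take $\eta_c(f)^2=\sum_{i\le p}\sup_c|f_i-\Pi_cf_i|^2$, and let $\theta_c(f)$ collect the coefficients of the $\Pi_cf_i$. Those of $\Pi_cf_i$ have norm at most $C\sup|f_i|\le C\|f_i\|_{k_\nu}$. ∎

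Put $e_t=f_\star(z_t)-\hat y_t$. Let $\mathrm{Err}_F$ be the sum of $\|e_t\|^2$ over all audit samples that ever fall in $F$. Let $\mathcal B$ be the event that every kept state lies in $\mathcal K=[-\ln\tau,\ln\tau]^m$. Each state is a point of norm at most $B$ plus sub-Gaussian noise, so $\mathbb P(\mathcal B^c)\le\tau^{-4}$.

**Lemma 2.** $\ \mathbb E\sum_F\mathrm{Err}_F=\tilde O(\lambda)$.

*Proof.* The coin of episode $t$ is independent of $e_t$, so it suffices to bound the expected sum of $\|e_t\|^2$ over the training samples.

Let $K$ be the kernel matrix of the training points and $Y=\max_t\|y_t\|$. By [18], for every data sequence, the total squared loss of the unprojected forecasts in one coordinate exceeds that of any RKHS function $f$ by at most

$$\lambda\|f\|_k^2+Y^2\ln\det(I+K/\lambda).$$

Take $f$ to be that coordinate of $f_\star$. The noise is centered and independent of the point and its forecast, so the expected excess loss equals the expected squared error. Projection on the ball only decreases the error.

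To bound the determinant, apply Lemma 1 with width $w_0=\lambda^{-1/m}$. By duality, for $s\in c$ the function $k(z,\cdot)$ is within $Cw_0^\nu+1/\tau$ of the range of the adjoint of $\theta_c$. On $\mathcal B$, all the $k(z_t,\cdot)$ are therefore this close to one subspace of dimension $D=\tilde O(\lambda)$. Hence the eigenvalues of $K$ beyond the $D$ largest sum to at most $C(\tau w_0^{2\nu}+1)=C(\lambda^2+1)$, and

$$\ln\det(I+K/\lambda)\le D\ln(1+\tau)+C\lambda=\tilde O(\lambda).$$

Off $\mathcal B$ the left side is at most $\tau$. Since $\mathbb EY^4=O(\ln^2\tau)$, the claim follows. ∎

The statistic $Z_F$ estimates

$$E_F:=[e]_F=\sum_{c\subset F}\delta_c^2,\qquad \delta_c:=\Big\|G_c^{-1/2}\sum_{t\in c}\phi(z_t)e_t^{\top}\Big\|_{\mathrm{Fr}} .$$

The next lemma shows that the resulting radii are valid, although the design is adaptive.

**Lemma 3.** *There is an event $\mathcal G\subset\mathcal B$ of probability at least $1-1/\tau$ on which, at all times and for all slabs,*

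$$E_F\le4\Gamma_F,\qquad \Gamma_F\le2\Gamma_0+3\,\mathrm{Err}_F .$$

*Proof.* Fix a slab $F$ that meets $\mathcal K$. Generate the process using a separate i.i.d. sequence $\xi^F_1,\xi^F_2,\dots$, whose $i$-th term is the noise of the $i$-th audit sample in $F$. Whether a transition is such a sample is decided before its noise is drawn, so the law of the process is unchanged.

The radius $\Gamma_F$ is doubled at most $J=\lceil2\log_2\tau\rceil$ times. Its trajectory is therefore one of at most $(\tau+1)^J$ schedules. Fix a schedule, and consider the modified run in which $\Gamma_F$ follows it regardless of the data.

In the modified run, no policy, kept point or forecast depends on the sequence $\xi^F$. Indeed, an audit observation in $F$ can affect only the remainder of its episode, which is discarded, and $\Gamma_F$, which is now prescribed.

Condition on all the other randomness and fix an episode. Then $A_F$ and $e$ are deterministic, and $y-\hat y=e+\xi^F$. We use two inequalities for a vector $X$ with independent, centered, sub-Gaussian entries, a fixed vector $a$, and $0\preceq A\preceq I$. Each holds with probability at least $1-2e^{-x}$:

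$$|X^{\top}AX-\mathbb E X^{\top}AX|\le C\big(\sqrt{x\operatorname{rank}A}+x\big),$$

$$2|a^{\top}AX|\le C\sqrt x\,\|Aa\|\le\tfrac12a^{\top}Aa+Cx .$$

The first is the Hanson–Wright inequality [22], and the second is the sub-Gaussian tail bound. Summing over the $m+1$ output coordinates gives

$$|Z_F-E_F|\le\tfrac12E_F+C\big(\sqrt{x\operatorname{rank}A_F}+x\big). \tag{5}$$

Take $x=C\ln^2\tau$ and a union bound over episodes and schedules. The true run coincides with the modified run for its own schedule, so (5) holds in the true run. The same $x$ allows a further union bound over the polynomially many slabs that meet $\mathcal K$. Let $\mathcal G$ be the intersection of the resulting event with $\mathcal B$. On $\mathcal B$ the other slabs have no samples, and the claims are trivial for them.

On $\mathcal G$ we have $\operatorname{rank}A_F\le dN(C\ln\tau)^q$, so

$$\tfrac12E_F-\Gamma_0\le Z_F\le\tfrac32E_F+\Gamma_0 .$$

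After each update, either $\Gamma_F\ge Z_F$ or $\Gamma_F\ge\tau^2$. In the first case $E_F\le2(Z_F+\Gamma_0)\le4\Gamma_F$. In the second, $E_F\le4B^2\tau\le\Gamma_F$. Finally, each doubling leaves $\Gamma_F<2Z_F\le2\Gamma_0+3E_F$, and $E_F\le\mathrm{Err}_F$ because $A_F\preceq I$. ∎

The bonus need not cover the model error at every state. However, the uncovered part is small once the noise averages over it.

**Lemma 4.** *Suppose that $E_F\le4\Gamma_F$ for all slabs. Then there is a function $\Delta\ge0$ of the state such that*

$$\|\mu(z)-f_\star(z)\|\le b(z)+\Delta(s)\ \text{ for all }z,\qquad \sup_x\mathbb E\,\Delta(x+\xi_P)\le C\varepsilon .$$

*Proof.* Let $s\in c\subset F$. Applying Lemma 1 to each coordinate, write $f_\star=\Theta_c^{\top}\phi+\zeta$ on this cell, where

$$\|\Theta_c\|\le C,\qquad \|\zeta\|\le\bar\eta_c:=\eta_c+B/\tau,\qquad \sum_c\eta_c^2\le Cw^{2\nu}=CN\varepsilon^2 .$$

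With $\beta_t=\phi(z_t)^{\top}G_c^{-1}\phi(z)$, we have

$$\mu(z)-f_\star(z)=-\sum_{t\in c}\beta_te_t+\sum_{t\in c}\beta_t\zeta(z_t)-\tau^{-1}\Theta_c^{\top}G_c^{-1}\phi(z)-\zeta(z).$$

Since $\sum_t\beta_t^2\le\tilde\sigma^2(z)$, the norm of this vector is at most

$$\tilde\sigma(z)\big(\delta_c+\bar\eta_c\sqrt{n_c}+C\tau^{-1/2}\big)+\bar\eta_c .$$

Apply $xy\le\alpha x^2+y^2/(4\alpha)$ to each of the four terms:

$$\tilde\sigma\delta_c\le\frac{\Gamma_F}{N\varepsilon}\tilde\sigma^2+\frac{N\varepsilon\delta_c^2}{4\Gamma_F},\qquad \tilde\sigma\bar\eta_c\sqrt{n_c}\le\varepsilon n_c\tilde\sigma^2+\frac{\bar\eta_c^2}{4\varepsilon},$$

$$C\tilde\sigma\tau^{-1/2}\le\varepsilon\tilde\sigma^2+\frac{C}{\tau\varepsilon},\qquad \bar\eta_c\le\varepsilon+\frac{\bar\eta_c^2}{4\varepsilon}.$$

As $\tau\varepsilon^2\ge1$, the first claim holds with

$$\Delta(s)=\frac{N\varepsilon\,\delta_c^2}{4\Gamma_F}+\frac{\eta_c^2}{\varepsilon}+C\varepsilon .$$

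By (2),

$$\mathbb E\,\Delta(x+\xi_P)\le\kappa\varepsilon\sum_F\mathbb P(x+\xi_P\in F)\frac{E_F}{4\Gamma_F}+\frac{\kappa}{N\varepsilon}\sum_c\eta_c^2+C\varepsilon\le C\varepsilon.\qquad∎$$

**Theorem 1 (Regret bound for Audited-UCRL).** *Under the assumptions of Section IV, for all $\nu>0$ and $0\le q\le m$,*

$$\mathbb E\,\mathcal R(T)=\tilde O\big(H(H+L)\,\tau^{\rho}\big),\qquad \rho=\max\Big\{\frac{2\nu+3m}{4\nu+4m},\ \frac{2\nu+2m}{4\nu+2m+q}\Big\}.$$

*Proof.* Condition on the history before episode $l$, and suppose that the hypothesis of Lemma 4 holds. That hypothesis is determined by this history, and it holds on $\mathcal G$. Put $\bar\Delta=(1+L)\sup_x\mathbb E\,\Delta(x+\xi_P)$.

*Optimism on average.* We show by backward induction that

$$\mathbb E\,V_h(x+\xi_P)\ge\mathbb E\,V^\star_h(x+\xi_P)-(H+1-h)\bar\Delta\qquad\text{for all }x. \tag{6}$$

This is trivial for $h=H+1$. If it holds for $h+1$, then $U_h\ge U^\star_h-(H-h)\bar\Delta$, because $U^\star_h$ is $L$-Lipschitz. Using the Lipschitz property again, together with Lemma 4,

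$$Q_h(z)\ge Q^\star_h(z)-(1+L)\Delta(s)-(H-h)\bar\Delta .$$

Maximize over $a$. Clipping preserves the resulting inequality, since $V^\star_h$ lies in the clipping interval. Averaging over $s=x+\xi_P$ proves (6).

*Bellman residuals.* Let $z=(s,\pi_l(s,h))$ and $W=\overline R_\star(z)+\mathbb E\,V_{h+1}(\overline P_\star(z)+\xi_P)$. Choosing $x'=\overline P_\star(z)$ in (4) gives

$$Q_h(z)\le W+2(1+L)b(z)+(1+L)\Delta(s).$$

The number $W$ also lies in the clipping interval, so

$$V_h(s)-W\le\ell_l(z)+(1+L)\Delta(s),\qquad \ell_l(z):=\min\{2HB,\ 2(1+L)b(z)\}.$$

The expected sum of these residuals over the episode equals $\mathbb E[V_1(s_{l,1})-V_1^{\pi_l}(s_{l,1})]$. Every state of the episode is a point plus fresh noise, so the terms in $\Delta$ contribute at most $H\bar\Delta$. With (6), the conditional expected regret of the episode is at most $2H\bar\Delta+\mathbb E\sum_h\ell_l(z_{l,h})$.

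Each period becomes an audit sample with probability $1/(2H)$, independently of the trajectory. The regret of an episode never exceeds $2HB$. Therefore

$$\mathbb E\,\mathcal R(T)\le2HB+C(1+L)H\tau\varepsilon+2H\,\mathbb E\sum_{l\text{ audit}}\ell_l(z_l). \tag{7}$$

*Summing the bonuses.* By the elliptical potential lemma [23, Lemma 11], the values $\min\{1,\tilde\sigma^2(z_l)\}$ over the audit samples of one cell sum to at most $2d\ln(1+\tau^2)$. The factor multiplying $\tilde\sigma^2$ in (3) is nondecreasing in time. With the final values of $\Gamma_F$ and $n_c$, a cell $c\subset F$ thus contributes

$$\tilde O\Big(H+(1+L)\Big(\frac{\Gamma_F}{N\varepsilon}+\varepsilon(n_c+1)\Big)\Big)$$

to the sum in (7).

On $\mathcal G$, only $\tilde O(w^{-(m-q)})$ slabs are occupied, each in $\tilde O(N)$ cells. By Lemma 3, the sum is then

$$\tilde O\Big((H+L)w^{-m}+(1+L)\Big(\tau\varepsilon+\frac{w^{-(m-q/2)}+\sum_F\mathrm{Err}_F}{\varepsilon}\Big)\Big).$$

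Off $\mathcal G$ it is at most $2HB\tau$. Take expectations and use Lemma 2, (1), and $w^{-m}\le w^{-(m-q/2)}/\varepsilon$. The expected sum is $\tilde O((H+L)\tau\varepsilon)$. Since $\tau\varepsilon=\tau^\rho$, the theorem follows from (7). ∎

### B. Interpretation of the Bound

On a bounded domain, our kernel has information gain $\gamma_T$ of order $T^{m/(2\nu+m)}$, up to logarithms. The rate $\gamma_T\sqrt T$ is therefore sublinear only when $\nu>m/2$. The rate $\sqrt{T\gamma_T}$ has exponent $(\nu+m)/(2\nu+m)$, and $\rho$ is strictly smaller for every $q\ge1$. For example, $m=6$ and $\nu=3/2$ give:

| $q$ | 0 | 1 | 2 | 3 | 4, 5, 6 |
|---|---|---|---|---|---|
| $\rho$ | $5/6$ | $15/19$ | $3/4$ | $5/7$ | $7/10$ |

Now take $q$ noise coordinates uniform on $[-\sqrt3,\sqrt3]$ and the rest uniform on $\{-1,1\}$. For every $q$, the coordinates are independent and 1-sub-Gaussian with covariance $I_m$, as in [1]. Theorems 1 and 2 show that these laws have different minimax exponents.

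The two terms of $\rho$ come from two costs. Learning the model along the agent's own trajectories costs $\lambda/\varepsilon$. Auditing $w^{-(m-q)}$ slabs costs $\sqrt N/\varepsilon$ each. The second term is the larger exactly when $q<q_\star$.

With radii of order $N$, as self-normalized confidence bounds provide, the same calculation gives only the exponent $(2\nu+2m+q)/(4\nu+2m+2q)$. This exceeds $\rho$ whenever $0<q<m$.

## VII. ANALYSIS OF THE MINIMAX REGRET

Put $j=m-q$. We say that *the actions can steer* if the unit ball of the RKHS of $k_A$ contains functions $\chi_0,\dots,\chi_j$ whose joint range contains a cube $[-r,r]^{j+1}$ with $r>0$. This holds for the linear and Squared Exponential kernels whenever $\mathcal A$ is a neighborhood of the origin and $n>j$. Note that $|\chi_i|\le1$.

**Theorem 2 (Lower bound).** *Suppose that $\nu+q/2\ge1$, that $H\ge2$ and $B,L>0$, and that the actions can steer. Fix any noise law satisfying Assumption C in which $\xi_R$ is standard normal and each of the last $m-q$ coordinates of $\xi_P$ has an atom. Then there is $c'>0$, independent of $T$, with the following property. For all large $T$, every algorithm has $\mathbb E\,\mathcal R(T)\ge c'T^\rho$ on some instance satisfying Section IV.*

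*Proof.* Constants may now also depend on $H$, $L$ and $r$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^m$ and equal to one on $[1/4,3/4]^m$. Let $\varphi_c$ be its rescaled copy on a cell $c$ of width $w$. For a finite set $\mathcal C$ of cells and independent uniform signs $\omega_c$, put

$$g=\alpha\sum_{c\in\mathcal C}\omega_c\varphi_c,\qquad \overline R_\star(s,a)=\chi_0(a)\,g(s).$$

We have $\|g\|_{k_\nu}\le C\alpha w^{-\nu}|\mathcal C|^{1/2}$. For integer Sobolev orders the corresponding bound follows from disjointness of the supports, and for other orders by interpolation.

Both constructions below use a mean transition of norm at most $B/2$ that is $\frac12$-Lipschitz in $s$. By backward induction, each $V^\star_h$ is then $C\alpha/w$-Lipschitz. Both also have $\alpha w^{-\nu}|\mathcal C|^{1/2}\le Cc_1$ and $\alpha/w\le c_1$, for a constant $c_1$ of our choice. The assumptions therefore hold once $c_1$ is small.

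We will use a standard fact about periodic averages. Let a random vector in $\mathbb R^i$ have a density, and fix a ball. As $w\to0$, the probability that the vector lies in the ball and in the central half-width cube of its cell tends to $2^{-i}$ times the probability of the ball.

*The first exponent.* Let $\overline P_\star=0$, and draw the $x_l$ independently and uniformly from the ball of radius $B$. The initial states then have a common bounded density. Let $\mathcal C$ be the cells that meet a fixed ball of positive probability, and take

$$w=T^{-1/(2\nu+2m)},\qquad \alpha=c_1w^{\nu+m/2}.$$

The weights $p_c=\mathbb E\,\varphi_c(s_{l,1})$ satisfy $\sum_cp_c\ge1/C$ and $\sum_cp_c^2\le Cw^m$.

Actions do not affect transitions, so the regret of an episode is at least that of its first period. Averaged over the initial state, this is at least

$$\alpha\sum_cp_c(r-\omega_cX_c),$$

where $X_c\in[-1,1]$ is the $\varphi_c$-weighted average of $\chi_0(\pi_l(s,1))$.

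Let $\bar n_c$ be the expected number of visits to $c$, averaged over the signs. Flipping $\omega_c$ contributes Kullback–Leibler divergence at most $2\alpha^2$ per visit. Pinsker's and Jensen's inequalities give $\mathbb E[\omega_cX_c]\le\alpha\sqrt{\bar n_c}$. Since $\sum_c\bar n_c\le T$,

$$\sum_cp_c\,\mathbb E[\omega_cX_c]\le C\alpha\sqrt{Tw^m}=Cc_1 .$$

For small $c_1$, the average regret is at least $\alpha\tau/C$, which has order $T^{(2\nu+3m)/(4\nu+4m)}$. Some fixed signs and points $x_l$ attain this average.

*The second exponent.* If $j=0$ the first exponent is the larger, so let $j\ge1$. Take $x_l=0$ and

$$w=T^{-2/(4\nu+2m+q)},\qquad \alpha=c_1w^{\nu+q/2}.$$

Choose $\Lambda$ with $\mathbb P(\|\xi_P\|\le\Lambda)\ge1/2$. Choose a smooth compactly supported $\vartheta:\mathbb R^m\to[0,1]$ equal to one on the ball of radius $\Lambda+1$. Set

$$\overline P_\star(s,a)=b_0\,\vartheta(s)\,\big(0,\dots,0,\chi_1(a),\dots,\chi_j(a)\big),$$

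with $b_0$ small enough for the conditions above and for $\|\overline P_\star(z)\|\le1$.

Let $v_0$ be an atom of the last $j$ noise coordinates. Call a slab a *candidate* if its center lies in $v_0+[-b_0r,b_0r]^j$. There are $M\asymp w^{-j}$ candidates. For a candidate $F$, let $\mathcal C$ be the cells of $F$ whose $u$-projection meets the ball of radius $\Lambda$. Then $|\mathcal C|\le Cw^{-q}$.

A policy that knows $F$ and the signs can choose $\chi_0(a)=r\operatorname{sign}g(s)$ while making $v_0+b_0(\chi_1(a),\dots,\chi_j(a))$ the center of $F$. Its mean rewards are nonnegative. In each period $\vartheta(s)=1$ with probability at least $1/2$. Given this, the next state has $|g|=\alpha$ with probability bounded below, by the atom and the fact on periodic averages. As $H\ge2$, the optimal expected total reward is at least $c_0\alpha T$, where $c_0>0$ does not depend on $c_1$.

The learner's expected total reward is at most $\alpha\,\mathbb E N_F$, where $N_F$ counts its visits to $F$. Let $\mathbb P_0$ be the law of the run when $g=0$. Choose a candidate $F$ with $\mathbb E_0N_F\le T/M$, and put $t_0=\lceil8T/(c_0M)\rceil$. Then

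$$\mathbb P_0(N_F>t_0)\le c_0/8 .$$

To transfer this bound to the actual instance, consider $t_0$ pairs $(u_i,Y_i)$, independent given the signs. Here $u_i$ has the law of the first $q$ noise coordinates, and $Y_i\sim\mathcal N(\alpha\,\omega(u_i),1)$. The function $\omega(u)$ is the sign of the cell of $\mathcal C$ above $u$, or zero if there is none.

These pairs suffice to simulate the run until its $(t_0+1)$-th arrival in $F$. Membership in $F$ depends only on $v$, and the $u$ part of every state is fresh independent noise. At the $i$-th visit use $u_i$, and report the reward

$$\beta Y_i+\sqrt{1-\beta^2}\,Y_i',\qquad \beta=\chi_0(a)\sum_{c\in\mathcal C}\varphi_c(s),$$

where $Y'_i$ is an independent standard normal. Outside $F$ the reward is pure noise. This procedure does not use the signs, and it produces $\mathbb P_0$ when the $Y_i$ have mean zero.

Let $\mathcal D$ be the chi-square divergence of the law of the pairs, mixed over the signs, from their law with zero means. Let $p_c\le\kappa w^q$ be the probability that $u_i$ falls under the cell $c$. With an independent copy $\omega'$ of the signs,

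$$\begin{aligned}
1+\mathcal D&=\mathbb E_{\omega,\omega'}\big(\mathbb E_ue^{\alpha^2\omega(u)\omega'(u)}\big)^{t_0}\\
&\le\mathbb E_{\omega,\omega'}\exp\Big(t_0\alpha^4+t_0\alpha^2\sum_cp_c\omega_c\omega'_c\Big)
\le\exp\big(t_0\alpha^4+\tfrac12\kappa\,t_0^2\alpha^4w^q\big).
\end{aligned}$$

We used $e^x\le1+x+x^2$ for $|x|\le1$, and then Hoeffding's lemma.

Our choice of $w$ gives $t_0\alpha^2\le Cc_1^2w^{-q/2}$, so the last exponent is at most $Cc_1^4$. For small $c_1$, the two laws are within $c_0/8$ in total variation. Averaging over the signs, we obtain

$$\mathbb EN_F\le t_0+c_0T/4 .$$

Since $t_0=o(T)$, some choice of signs has regret at least $c_0\alpha T/2$. This has order $T^{(2\nu+2m)/(4\nu+2m+q)}$. ∎

## VIII. CONCLUSIONS

The kernel, the noise covariance and the sub-Gaussian constant do not determine the regret exponent of a kernelized MDP. Under the conditions of Theorem 2, each diffuse noise coordinate lowers it until their number reaches $2m^2/(2\nu+3m)$, and further ones do not.

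Our bounds match in $T$ up to logarithms, and we have not optimized the dependence on $H$ and $L$. As in [1], the guarantee is statistical, since the planning step (4) is assumed to be solved exactly. We leave open the exact rate when the dependence on the action also has only Matérn smoothness, and the question of whether posterior sampling attains the exponent $\rho$ without holding out data.
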